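\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\edim}{\mathrm{dim_E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}

\title{A Simpler Proof of the Equivalence of\\ Information Gain and Eluder Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Eluder dimension and information gain both measure the cost of exploration in bandits and reinforcement learning. Huang, Kakade, Lee and Lei proved that the eluder dimension of a ball in a reproducing kernel Hilbert space is bounded above and below in terms of the critical information gain. Their proof uses four lemmas, and the lower bound relies on a greedy reordering of the actions and on the submodularity of the log-determinant. We derive both bounds, with the same constants, from one elementary identity. The actions stay in their given order, no operator is inverted, and each bound takes one paragraph.
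\end{abstract}

\section{Introduction}

Eluder dimension was introduced by Russo and Van Roy \cite{RV13} to bound the regret of optimistic algorithms and of Thompson sampling. It counts how many times in a row two functions of a class can nearly agree on all earlier actions and still differ at the next one. For linear classes, it is bounded by showing that each such action multiplies a determinant by at least $3/2$; see \cite[Appendix~C]{RV14} and \cite[Appendix~B]{LKFS22}.

Information gain is the logarithm of that determinant. Srinivas, Krause, Kakade and Seeger \cite{SKKS10} used it to obtain regret bounds in a \textit{reproducing kernel Hilbert space} (RKHS). The \textit{critical information gain} of Du et al.\ \cite{DKL21} is the first sample size at which the largest possible gain per sample is at most a given constant.

Huang, Kakade, Lee and Lei \cite{HKLL21} connected the two measures by bounding the eluder dimension of an RKHS ball from both sides in terms of the critical information gain. An upper bound of this kind was found concurrently by Jin, Liu and Miryoosefi \cite{JLM21}, and the upper bound appears again in \cite[Lemma~5.1]{DBG26}. For the lower bound, the only proof we know is the original one. It sorts the actions greedily and shows by submodularity that the increments of information gain are then non-increasing. For each action in an initial segment, it builds a pair of functions from an inverse covariance operator and checks that the pair witnesses independence. This suggests a question:
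\begin{center}
{\em Can both bounds be read directly from the definition of independence,\\ without sorting the actions or computing the witnesses?}
\end{center}

\paragraph{Contribution.}
We show that they can, by making two changes. First, we take the actions in any order and discard those with a small increment. Discarding predecessors cannot destroy independence, so the number of remaining actions is at most the eluder dimension. This removes the greedy ordering and submodularity \cite[Lemma~3.6]{HKLL21} from the proof. Second, we express each increment through the supremum of a ratio over functions. A witness of independence makes the ratio larger than $1/2$, and any function that makes it larger than $1$ is a multiple of a witness. This replaces the operator computations of \cite[Lemmas~3.4 and~3.5]{HKLL21} by a substitution and a rescaling.

The ingredients have precedents. Our one lemma is a variational form of the determinant identity behind the elliptic potential lemma; compare \cite[Lemmas~11 and~12]{APS11} and \cite[Lemma~A.1]{HKLL21}. We prove it from scratch in a few lines. Similar ratios measure uncertainty for general function classes in \cite{WSY20,GWZ22,AJZ23}. Restricting to the rounds with large increments is the idea of the elliptic potential count lemma; see \cite[Exercise~19.3]{LS20} and \cite[Lemma~7]{GSJ22}. Our proof of the upper bound is a shortened form of the argument in \cite{RV14,HKLL21}, and the main simplification is in the lower bound.

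\section{Preliminaries}

\paragraph{Notation.}
We keep the setting of \cite{HKLL21}:
\begin{itemize}
\item $\cX$ is a nonempty set of actions, and $\cF\subseteq\R^\cX$ is a class of functions.
\item $\cH\subseteq\R^\cX$ is an RKHS with kernel $K$. We identify an action $x$ with $K(\cdot,x)\in\cH$, so that $g(x)=\langle g,x\rangle$ for $g\in\cH$. The operator $g\mapsto g(x)\,x$ is written $xx^\top$.
\item $\cB(S)=\{f\in\cH:\|f\|\le S\}$.
\end{itemize}

\paragraph{Eluder Dimension.}

\begin{definition}[$\epsilon$-Independence]
An action $x$ is $\epsilon$-independent of $x_1,\dots,x_n$ with respect to $\cF$ if some difference $g=f-\tilde f$ of two functions $f,\tilde f\in\cF$ satisfies
\[
\sum_{j=1}^n g(x_j)^2\le\epsilon^2\qquad\text{and}\qquad g(x)>\epsilon .
\]
We call such a $g$ a witness.
\end{definition}

\begin{definition}[Eluder Dimension]
An $\epsilon$-eluder sequence is a sequence of actions in which each term is $\epsilon$-independent of the earlier terms. The eluder dimension $\edim(\cF,\epsilon)$ is the supremum of the lengths of $\epsilon'$-eluder sequences over all $\epsilon'\ge\epsilon$.
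\end{definition}

No action can occur twice in an eluder sequence, since a witness for its second occurrence would need both $|g(x)|\le\epsilon$ and $g(x)>\epsilon$.

\paragraph{Information Gain.}

\begin{definition}[Information Gain]
For $\lambda>0$, the information gain of $x_1,\dots,x_T\in\cX$ is
\[
\gamma(\lambda;x_1,\dots,x_T)=\log\det\Big(I+\frac1\lambda\sum_{i=1}^T x_ix_i^\top\Big).
\]
The determinant is taken on the span of the $x_i$, since the operator is the identity on the orthogonal complement.
\end{definition}

\begin{definition}[Maximum and Critical Information Gain]
For $\lambda,c>0$, and with $\min\emptyset=\infty$, let
\[
\gamma_T(\lambda)=\sup_{x_1,\dots,x_T\in\cX}\gamma(\lambda;x_1,\dots,x_T),
\qquad
\tilde\gamma(\lambda,c)=\min\{T\ge1:\gamma_T(\lambda)\le cT\}.
\]
\end{definition}

\section{Main Results}

From now on we fix $\epsilon,S>0$ and put $\lambda=\big(\frac{\epsilon}{2S}\big)^2$. The following are Theorems~3.1 and~3.2 of \cite{HKLL21}.

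\begin{theorem}\label{thm:ub}
If $\cF\subseteq\cB(S)$, then
\[
\edim(\cF,\epsilon)<\tilde\gamma\Big(\lambda,\log\frac32\Big),
\]
unless both sides are infinite.
\end{theorem}

\begin{theorem}\label{thm:lb}
Suppose that $\cF\supseteq\cB(S)$ and that every action has norm at most $B$. If $\epsilon<2BS$ and $c>\log2$, then
\[
\edim(\cF,\epsilon)>\big(\tilde\gamma(\lambda,c)-1\big)\cdot\frac{c-\log2}{\log(1+B^2/\lambda)-\log2},
\]
unless both sides are zero or both are infinite.
\end{theorem}

The degenerate cases, in which the inequalities would read $\infty<\infty$ or $0>0$, are not mentioned in \cite{HKLL21}. Section~\ref{sec:case} shows that they occur, so they have to be excluded.

\subsection{Proofs}

Both proofs use one quantity, which compares the value of a function at an action with its norm and its earlier values.

\begin{definition}[Uncertainty Ratio]
Given $x_1,\dots,x_T\in\cX$, and with the convention $0/0=0$, let
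\[
Q_i(g)=\lambda\|g\|^2+\sum_{j=1}^{i}g(x_j)^2\quad(0\le i\le T),
\qquad
r_i=\sup_{g\in\cH}\frac{g(x_i)^2}{Q_{i-1}(g)}\quad(1\le i\le T).
\]
\end{definition}

\begin{lemma}\label{lem:id}
For all $x_1,\dots,x_T\in\cX$,
\begin{equation}\label{eq:id}
\gamma(\lambda;x_1,\dots,x_T)=\sum_{i=1}^T\log(1+r_i).
\end{equation}
\end{lemma}

The reason is that, in a suitable basis, $Q_{i-1}$ has the identity matrix and $Q_i$ has the matrix $\operatorname{diag}(1+r_i,1,\dots,1)$. Appendix~\ref{app} gives the basis.

For the upper bound, we substitute a witness into the ratio.

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
We may assume that $T=\tilde\gamma(\lambda,\log\frac32)$ is finite. If $\edim(\cF,\epsilon)\ge T$, then there is an $\epsilon'$-eluder sequence $x_1,\dots,x_T$ with $\epsilon'\ge\epsilon$. A witness $g$ for $x_i$ has $\|g\|\le2S$, so
\[
Q_{i-1}(g)\le\epsilon^2+(\epsilon')^2<2g(x_i)^2 .
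\]
Hence every $r_i$ exceeds $1/2$, and \eqref{eq:id} gives $\gamma_T(\lambda)>T\log\frac32$. This contradicts the choice of $T$.
\end{proof}

For the lower bound, we show that in any sequence the actions with ratio larger than $1$ form an eluder sequence.

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Take any $x_1,\dots,x_T\in\cX$ and let $J=\{i:r_i>1\}$. For each $i\in J$, some $g\in\cH$ has $g(x_i)^2>Q_{i-1}(g)$. After multiplying $g$ by a scalar, we have
\[
\lambda\|g\|^2+\sum_{j<i}g(x_j)^2=\epsilon^2\qquad\text{and}\qquad g(x_i)>\epsilon .
\]
Then $\|g\|\le2S$, so $g$ is the difference of the functions $\pm g/2\in\cF$, and it witnesses that $x_i$ is $\epsilon$-independent of $(x_j)_{j\in J,\,j<i}$. Thus $|J|\le\edim(\cF,\epsilon)$. Put $L=\log(1+B^2/\lambda)-\log2$, which is positive because $\epsilon<2BS$. We have $r_i\le1$ outside $J$, and $r_i\le B^2/\lambda$ on $J$ because $|g(x_i)|\le B\|g\|$ for all $g$. So the sum in \eqref{eq:id} is at most $T\log2+L|J|$, and therefore
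\begin{equation}\label{eq:key}
\gamma_T(\lambda)\le T\log2+L\cdot\edim(\cF,\epsilon).
\end{equation}
For $1\le T<\tilde\gamma(\lambda,c)$ the left side exceeds $cT$, which gives $\edim(\cF,\epsilon)>T(c-\log2)/L$. If $1<\tilde\gamma(\lambda,c)<\infty$, take $T=\tilde\gamma(\lambda,c)-1$. If $\tilde\gamma(\lambda,c)=\infty$, let $T\to\infty$. If $\tilde\gamma(\lambda,c)=1$, the bound in the theorem is zero and there is nothing to prove.
\end{proof}

\begin{remark}\label{rem:norm}
The sorting step in \cite{HKLL21} needs $\gamma$ to be symmetric in the actions, a property supplied by the determinant. The two proofs above use neither this symmetry nor, outside \eqref{eq:id}, the inner product. They therefore apply unchanged to any normed space $\cH\subseteq\R^\cX$ with bounded evaluations, if \eqref{eq:id} is taken as the definition of $\gamma$ and $\|x\|$ denotes the norm of evaluation at $x$.
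\end{remark}

\section{Case Study: Orthogonal Actions}\label{sec:case}

This section is not needed for the proofs. It shows that \eqref{eq:key} can hold with equality and that the degenerate cases occur.

\paragraph{Setting.}
Let $\cF=\cB(S)$ and $B>\sqrt\lambda$, and fix $c$ with $\log2<c<\log(1+B^2/\lambda)$. Let $\cX$ consist of pairwise orthogonal actions: $k$ long ones of norm $B$, and infinitely many short ones of norm $\sqrt\lambda$.

A short action lies in no $\epsilon'$-eluder sequence with $\epsilon'\ge\epsilon$, because $\|g\|\le2S$ gives $g(x)\le2S\sqrt\lambda=\epsilon$. The long actions form an $\epsilon$-eluder sequence, with witness $2Sx/B$ for the action $x$. Hence $\edim(\cF,\epsilon)=k$.

\paragraph{Equality.}
For finite $k$ and $T\ge k$, the $k$ long actions together with $T-k$ distinct short ones have information gain
\[
k\log(1+B^2/\lambda)+(T-k)\log2=T\log2+Lk .
\]
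So \eqref{eq:key} is an equality for every $T\ge k$.

\paragraph{Degenerate cases.}
If $k=0$, then $\gamma_1(\lambda)=\log2<c$, so $\tilde\gamma(\lambda,c)=1$ and both sides in Theorem~\ref{thm:lb} are zero. If $k=\infty$, then $\gamma_T(\lambda)\ge T\log(1+B^2/\lambda)>cT$ for all $T\ge1$, and both sides are infinite in each theorem.

\section{Conclusion}

The comparison between eluder dimension and information gain comes down to two thresholds for one ratio. Every action of an eluder sequence has ratio larger than $1/2$, and in any sequence the actions with ratio larger than $1$ form an eluder sequence. Through \eqref{eq:id}, these thresholds become the constants $\log\frac32$ and $\log2$ of \cite{HKLL21}. The Hilbert structure serves only to identify the sum in \eqref{eq:id} with a log-determinant. It would be interesting to find other norms for which this sum can be estimated, since Remark~\ref{rem:norm} would then bound the eluder dimension of their balls from both sides.

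\appendix
\section{Proof of the lemma}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:id}]
Let $E$ be the span of $x_1,\dots,x_T$; if $E=\{0\}$, both sides vanish. Orthogonal projection onto $E$ preserves each $g(x_j)$ and does not increase $\|g\|$, so the supremum defining $r_i$ may be taken over $E$. Regard the $Q_i$ as positive definite quadratic forms on $E$. The ratio of the determinants of two such forms does not depend on the basis, and by definition
\[
\gamma(\lambda;x_1,\dots,x_T)=\log\frac{\det Q_T}{\det Q_0}=\sum_{i=1}^T\log\frac{\det Q_i}{\det Q_{i-1}}.
\]
Fix $i$. The functions vanishing at $x_i$ form a subspace of codimension at most one in $E$. So $E$ has a $Q_{i-1}$-orthonormal basis $g_1,\dots,g_m$ in which $g_2,\dots,g_m$ vanish at $x_i$. For $g=t_1g_1+\dots+t_mg_m$,
\[
Q_{i-1}(g)=t_1^2+\dots+t_m^2\qquad\text{and}\qquad g(x_i)^2=g_1(x_i)^2\,t_1^2 .
\]
Hence $r_i=g_1(x_i)^2$, and the form $Q_i(g)=Q_{i-1}(g)+g(x_i)^2$ has matrix $\operatorname{diag}(1+r_i,1,\dots,1)$. Therefore $\det Q_i/\det Q_{i-1}=1+r_i$.
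\end{proof}

\end{document}
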